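# How Far Can Low Logit Rank Be Relaxed? Equality Is the Only Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Golowich, Liu and Shetty showed that a language model can be learned from polynomially many logit queries if its logit matrices are close enough to low rank. Their assumption is bilinear: each logit is a sum of $d$ products $uv$, where $u$ is a feature of the history and $v$ is a feature of the future. We determine how far it can be relaxed when the product is replaced by an arbitrary bounded function $K(u,v)$.

Our main result is that *a polynomial query bound survives if and only if approximating the $n\times n$ identity matrix takes $n^{\Omega(1)}$ such terms*. In particular, $K$ must be a uniform limit of finite-rank functions, so some form of approximate low rank is necessary. When $K$ takes finitely many values we obtain a trichotomy with matching algorithms: learning sequences of length $T$ costs $\mathrm{poly}(d,T)$, $T^{\Theta(d)}$ or $2^{\Theta(T)}$. The last case rests on a model with one scalar state, monotone updates and two possible logits, which takes exponentially many queries to learn even weakly.

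## 1 Introduction

A theory of language models needs assumptions that real models satisfy and that are strong enough to prove something. One candidate is *low logit rank* [GLS25a]. Cut a sequence into a history and a future, and tabulate the next-token logits as the two parts vary. Experiments find that these matrices are close to low rank. Golowich, Liu and Shetty [GLS25b] proved that, when the approximation is good enough, the model can be learned in polynomial time from logit queries.

The measured error at rank $d$ is about $d^{-0.1}$, whereas their theorem needs about $d^{-9.5}$. A natural response is to fit the same matrices with something more expressive than inner products, such as ReLUs, gates, attention weights or exact matches. This raises two questions:

- Which nonlinear notions of rank still give a learning guarantee?
- Is low rank one convenient assumption among many, or is it forced?

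We answer both for query complexity, for every bounded way of combining a history feature with a future feature.

### 1.1 Nonlinear Logit Rank

Let $\Sigma$ be an alphabet of size $q\ge2$ containing a token $0$, and put $\Sigma_+=\Sigma\setminus\{0\}$. A *language model* is a distribution $\mathbb M$ on $\Sigma^T$ with full support. We write $\mathbb M_{s:t}$ for the law of tokens $s,\dots,t$. The *logits* are
$$\mathbb L(z\mid w)=\log\frac{\mathbb M(z\mid w)}{\mathbb M(0\mid w)},\qquad z\in\Sigma_+ ,$$
and a *logit query* returns $\mathbb L(\cdot\mid w)$ exactly for a chosen prefix $w$. The mean-centered logits of [GLS25b] are an invertible linear function of these, so both conventions give the same ranks.

**Definition 1.1 (Logit matrix).** For $0\le s<T$, the matrix $\mathcal L^{(s)}$ has rows $h\in\Sigma^s$, columns $(f,z)\in\Sigma^{\le T-s-1}\times\Sigma_+$, and entries $\mathbb L(z\mid hf)$.

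**Definition 1.2 ($K$-rank).** A *kernel* is any function $K:U\times V\to[-1,1]$ on nonempty sets $U,V$. A possibly infinite matrix $A$ has *$\alpha$-bounded $K$-rank $d$* if
$$A(x,y)=\sum_{i=1}^d\lambda_iK(\phi_i(x),\psi_i(y)),\qquad|\lambda_i|\le\alpha,$$
for some maps $\phi_i$ into $U$ and $\psi_i$ into $V$. The summands are called *heads*. If $\alpha$ is not mentioned, it is $1$.

The kernel $uv$ on $[-1,1]^2$ gives ordinary rank. Selecting or repeating rows and columns preserves $K$-rank $d$. By splitting heads, $\alpha$-bounded $K$-rank $d$ implies $K$-rank $d\lceil\alpha\rceil$.

**Definition 1.3 (Approximate logit $K$-rank).** A model has *$\eta$-approximate $\alpha$-bounded $K$-rank $d$* if there are matrices $A^{(s)}$ of $\alpha$-bounded $K$-rank $d$ such that, for all $0\le s<t\le T$,
$$\mathbb E\,\bigl|A^{(s)}(h,(f,z))-\mathbb L(z\mid hf)\bigr|\le\eta .$$
Here $h\sim\mathbb M_{1:s}$, $f\sim\mathbb M_{s+1:t-1}$ and $z\sim\mathrm{Unif}(\Sigma_+)$ are independent. The model has this rank *in the limit* if every $\mathcal L^{(s)}$ is an entrywise limit of such matrices, and *exactly* if every $\mathcal L^{(s)}$ is one.

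For $K=uv$, the hypothesis of [GLS25b] implies this one, up to polynomial changes in $\eta$ and $\alpha$.

**Definition 1.4 (Learnable kernel).** $K$ is *learnable* if there are a constant $C$ and a learner with the following guarantee. Given $d,T,q$, $\alpha\ge1$ and $\epsilon\in(0,1)$, put $p=(d\alpha Tq/\epsilon)^C$. On every model of $(1/p)$-approximate $\alpha$-bounded $K$-rank $d$, the learner makes at most $p$ logit queries and outputs $\hat{\mathbb M}$ with $\mathbb E\,D_{\sf TV}(\mathbb M,\hat{\mathbb M})\le\epsilon$. Computation is unrestricted.

The main theorem of [GLS25b] shows that $uv$ is learnable.

### 1.2 Our Contributions

Learnability depends on a single quantity, which involves neither sequences nor distributions.

**Definition 1.5.** Let $R_K(n)\in\mathbb N\cup\{\infty\}$ be the least $K$-rank of a matrix that is entrywise within $1/n$ of $I_n$. *Equality is hard for $K$* if, for some $c>0$, we have $R_K(n)\ge n^c$ for all large $n$.

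**Theorem 1.1 (Main theorem; see Theorem 5.9).** *A kernel is learnable if and only if equality is hard for it.*

The next two results show how badly learning fails away from low rank.

**Theorem 1.2 (Informal version of Theorem 5.10).** *If $K$ is not a uniform limit of finite-rank functions, then learning models of $K$-rank $d$ requires $(T/d)^{\Omega(d)}$ queries, even when the approximation error is arbitrarily small.*

**Theorem 1.3 (Informal version of Theorem 5.11).** *There are binary models with only two logit values, whose logit matrices all have totally ordered rows, on which $2^{\Omega(T)}$ queries still leave total variation error $1-2^{-\Omega(T)}$.*

Each logit matrix in Theorem 1.3 is a threshold of the rank-two matrix $\phi(h)-\psi(f)$. The results apply as follows.

| Kernel | Queries |
|---|---|
| Any $K$ that is Lipschitz in a scalar $u\in[0,1]$, such as $\max(0,u-v)$ on $[0,1]^2$ | polynomial |
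| $\mathbf 1[u=v]$; $e^{-(u-v)^2}$ on $\mathbb R^2$; $\langle u,v\rangle$ on the unit ball of $\ell_2$ | at least $(T/d)^{\Omega(d)}$ |
| $\mathbf 1[u\ge v]$; the attention weight $e^u/(e^u+e^v)$ on $\mathbb R^2$ | $2^{\Omega(T)}$, with one head |

For discrete kernels we also determine the running time.

**Theorem 1.4 (Informal version of Theorem 5.12).** *Let $K$ take finitely many values. At fixed accuracy and alphabet, the time and the queries needed to learn models of exact $K$-rank $d$ are:*

1. *polynomial, if $K$ has finite rank;*
2. *$T^{\Theta(d)}$, if $K$ has infinite rank but finite Littlestone dimension;*
3. *$2^{\Theta(T)}$, otherwise.*

Finally, the rate at which low-rank approximations converge does not decide learnability. Some learnable kernels have average error $\Omega(r^{-0.1})$ at rank $r$, while the unlearnable threshold kernel has error at most $1/r$ (Section 5.5).

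**Scope.** All lower bounds are unconditional and allow adaptive, exact queries. The general learner of Theorem 1.1 is not computationally efficient, and its dependence on $\alpha$ is polynomial. For the kernel $uv$, the algorithm of [GLS25b] is better in both respects.

## 2 Technical Overview

### 2.1 Why equality hides information

Let a model write a random key $x$, write an encoding of $x$, and then output a random table entry $F(x)$. The last logit is switched off unless the key and the encoding match. At every cut, one side knows all of $x$. That side can look up $F(x)$ by itself, so the only interaction across the cut is an equality test. If equality is cheap for $K$, a huge table therefore fits into a few heads.

With a single threshold head, the same head must also drive the copying, and its bounded logits make every copied bit noisy. We let the model transmit its state by Horstein's feedback code. Each update in that code is an increasing map, so the whole model is monotone.

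### 2.2 Why nothing else does

The algorithm of [GLS25b] writes a history as a linear combination of basis histories. For a general kernel such combinations have no meaning. One could instead infer the embedding at each cut from the embedding at the previous cut, but the errors would compound $T$ times.

We keep one idea from [GLS25b], which is to solve for all cuts at once. A *chain* assigns an embedding to every cut, so that neighboring cuts give nearly the same logits on a sample of futures.

**Main Idea 2.1.** *If agreement on the sampled futures often failed to force agreement on a fresh future, then leaving out one sample at a time would exhibit an approximate identity matrix built from $2d$ heads.*

When equality is hard, every chain therefore nearly agrees with itself on the true future. Its errors telescope, although its embeddings may be far from the true ones.

It remains to describe the constraints on a chain with few bits. Our sets $U,V$ have no assumed structure.

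**Main Idea 2.2.** *Applying the leave-one-out argument twice, once to rows and once to columns, gives uniform $\rho$-nets of $U$ and $V$ of size $\exp(\mathrm{poly}(1/\rho))$.*

Every model is then close to a member of a fixed family of size $\exp(\mathrm{poly})$, and hypothesis selection finishes the proof.

## 3 Related Work

Learning from a table of histories and futures goes back to Angluin [Ang87], and its linear form is the learning of weighted automata [BBBKV00]. For distributions, [MKKZ23, LM25] assume low rank of conditional probabilities. Daviaud and Johnson [DJ23] ask how far Angluin's method extends over general semirings. Our lower bounds apply to all learners.

The leave-one-out argument is a real-valued form of the *star number* bound on disagreement regions [HY15, Han16]. Li, Kamath, Foster and Srebro [LKFS22] relate the star number and the threshold dimension to the eluder dimension, and study a rank defined through a link function. Sums of equality heads are known as *blocky rank* [HHH23]. Low logit rank models were shown to copy in [GLS25a], and disabling a target on invalid inputs is a device from [AK95].

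The feedback code is due to Horstein [Hor63], in the recursive form of Shayevitz and Feder [SF11]. Our algorithm for finite Littlestone dimension combines the experts of [BPS09], state merging as in [CT04], and the distance estimator of [CR14], whose use with logit queries is analyzed in [PTXZ26].

**Monotone programs.** The closest nonlinear positive result we know is by Gopalan, Klivans and Meka [GKM12]. They learn functions of halfspaces from queries under the uniform distribution, by approximating monotone branching programs with narrow ones. Theorem 1.3 shows that monotonicity stops helping when the program generates its own input. We know of no earlier characterization of the assumptions on logit matrices that permit learning.

## 4 Constructions and Algorithms

### 4.1 Preliminaries on kernels

Constants may depend on $K$. Give $U$ the pseudometric $\sup_v|K(u,v)-K(u',v)|$, and give $V$ the analogous one.

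Call $K$ *compact* if $U$ is totally bounded. This holds exactly when $K$ is a uniform limit of finite-rank functions. In one direction, round $u$ to a finite net. In the other, bounded subsets of finite-dimensional spaces are totally bounded.

For $a\ne b$, let $H_n^{a,b}$ be the $n\times n$ matrix with entry $b$ when $i\ge j$ and $a$ otherwise. We say that $K$ has the *order property* if, for some $a\ne b$, every $H_n^{a,b}$ is a limit of matrices $(K(u_i,v_j))_{i,j}$.

**Definition 4.1.** An *$(n,\gamma,\delta)$-pattern* in a matrix $G$ consists of rows $x_1,\dots,x_n$ and columns $y_1,\dots,y_n$ with $|G(x_i,y_i)|>\gamma$ and $|G(x_i,y_j)|\le\delta$ for $i\ne j$. A list $S$ of columns *controls* a column $y$ if every row $x$ satisfying $|G(x,y')|\le\delta$ for all $y'\in S$ also satisfies $|G(x,y)|\le\gamma$. Control of rows is defined by transposing.

### 4.2 The hard models

Both families use $\Sigma=\{0,1\}$, so each prefix has one logit.

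**Lookup models.** Let $k,\ell\ge1$, $m=2^\ell$, $T\ge k(\ell+m)+1$ and $\Lambda=\ln(10T)$. Fix a table $F:[m]^k\to\{0,1\}$.

1. The first $k\ell$ tokens have logit $0$. They spell a key $x\in[m]^k$.
2. The next $km$ positions are indexed by $(i,j)\in[k]\times[m]$. Position $(i,j)$ has logit $-\Lambda+2\Lambda\mathbf 1[x_i=j]$.
3. Let $e(x)=(\mathbf 1[x_i=j])_{i,j}$. The next token has logit $\Lambda F(x)$ if the prefix is $x\,e(x)$, and logit $0$ otherwise.

All later logits are $0$.

**Monotone models.** Fix $a\ne b$ and $r<T$. Let $W_0,W_1$ be the distributions of a bit with logits $a,b$, and put $\bar W=(W_0+W_1)/2$. Write $\iota(\theta)=\mathbf 1[\theta\ge1/2]$. For $y\in\{0,1\}$, define an increasing bijection of $[0,1]$ by
$$g_y(\theta)=\frac1{\bar W(y)}\int_0^\theta W_{\iota(\tau)}(y)\,d\tau .$$
Let $\mu=W_0^{\otimes r}$. Partition $[0,1)$ into intervals $J_x$ of length $\mu(x)$, in the lexicographic order of $x\in\{0,1\}^r$. A model is specified by points $\theta_x\in J_x$.

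1. The first $r$ tokens have logit $a$. If they spell $x$, the state is set to $\theta_x$.
2. Afterwards, in state $\theta$, the model draws $y\sim W_{\iota(\theta)}$ and moves to state $g_y(\theta)$.

### 4.3 Algorithm descriptions

**Chain hypotheses.** Fix finite sets $U'\subseteq U$, $V'\subseteq V$, $\Gamma\subset[-1,1]$, an integer $N$, and $\delta>0$. A *description* consists of:

- coefficients $\lambda_s\in\Gamma^d$ for $0\le s<T$, and a point $\mathbf u_0\in U'^d$;
- strings $y^1,\dots,y^N\in\Sigma^T$;
- points $\mathbf v^j_{s,t,z}\in V'^d$ for $j\in[N]$, $0\le s<t\le T$ and $z\in\Sigma_+$.

Put $K_s(\mathbf u,\mathbf v)=\sum_i\lambda_{s,i}K(u_i,v_i)$. A *chain* for $w\in\Sigma^{t-1}$ extends $\mathbf u_0$ by points $\mathbf u_1,\dots,\mathbf u_{t-1}\in U'^d$ such that
$$\bigl|K_{s-1}(\mathbf u_{s-1},\mathbf v^j_{s-1,t,z})-K_s(\mathbf u_s,\mathbf v^j_{s,t,z})\bigr|\le\delta\tag{1}$$
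for all $1\le s<t$, all $z$, and all $j$ with $y^j_s=w_s$.

The description defines a model as follows. On prefix $w$, take the first chain in a fixed ordering and set
$$\hat{\mathbb L}(z\mid w)=K_{t-1}(\mathbf u_{t-1},\mathbf v^1_{t-1,t,z}).$$
If there is no chain, use zero logits. Let $\mathcal C$ be the finite family of all models obtained this way.

**Algorithm 1 (Selection).** Draw samples from $\mathbb M$ and return the minimum-distance estimate in $\mathcal C$ (Fact 5.2).

**Algorithm 2 (State merging).** Let $P_h$ denote the law of the full continuation of $h$. Given an accuracy $\eta$, set $\mathcal H_0=\{\emptyset\}$. For $s=1,\dots,T-1$, start with $\mathcal H_s$ empty and process each pair $(h,y)\in\mathcal H_{s-1}\times\Sigma$:

1. Estimate $D_{\sf TV}(P_{hy},P_{h'})$ to within $\eta$ for each $h'$ currently in $\mathcal H_s$.
2. If some estimate is at most $2\eta$, set $\mathrm{next}(h,y)=h'$ for such an $h'$.
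3. Otherwise add $hy$ to $\mathcal H_s$ and set $\mathrm{next}(h,y)=hy$.

Return the automaton that, in state $h$, draws $y$ from the stored distribution $\mathbb M(\cdot\mid h)$ and moves to $\mathrm{next}(h,y)$.

## 5 Analysis

### 5.1 Technical preliminaries

We use three known facts.

**Fact 5.1.** *For any two models,*
$$D_{\sf TV}(\mathbb M,\hat{\mathbb M})\le\sum_{t=1}^T\mathbb E_{y\sim\mathbb M}\min\bigl\{1,\|\mathbb L(\cdot\mid y_{1:t-1})-\hat{\mathbb L}(\cdot\mid y_{1:t-1})\|_\infty\bigr\}.$$

This follows by coupling one token at a time and using that softmax is Lipschitz.

**Fact 5.2 ([Yat85]; [DL01, Chapter 6]).** *Given a finite family $\mathcal C$ and $n$ samples from $\mathbb M$, the minimum-distance estimate has expected total variation error at most $3\min_{Q\in\mathcal C}D_{\sf TV}(\mathbb M,Q)+O(\sqrt{\log(2|\mathcal C|)/n})$.*

**Fact 5.3 (Shelah and Hodges, see [ALMM19]; Littlestone [Lit88]).** *Suppose a Boolean matrix omits some $H_n^{0,1}$ as a submatrix, in every ordering of its rows and columns. Then it has finite Littlestone dimension $k$. Consequently, a deterministic online algorithm predicts the entries of any unknown row, along any sequence of columns, with at most $k$ mistakes.*

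### 5.2 Supporting lemmas

The first lemma turns patterns into identity matrices.

**Lemma 5.4.** *Let $0<\delta\le\gamma<1$.*

*(a) If a matrix of $K$-rank $D$ contains an $(m\lceil2D/\delta\rceil,\gamma,\delta)$-pattern, then $I_m$ is entrywise within $\delta/\gamma$ of a matrix of $(1/\gamma)$-bounded $K$-rank $D$.*

*(b) If equality is hard for $K$, then for all $D,\gamma$ there are $n$ and $\delta\le\gamma$, with $n,1/\delta\le\mathrm{poly}(D/\gamma)$, such that no matrix of $K$-rank $D$ contains an $(n,\gamma,\delta)$-pattern.*

*Proof.* (a) The diagonal entries lie in $[-D,D]$, so $m$ of them lie in an interval of length $\delta$. Let $\nu$ be one of these. The corresponding submatrix is within $\delta$ of $\nu I_m$, and $|\nu|>\gamma$. Divide by $\nu$.

(b) Choose $m\le\mathrm{poly}(D/\gamma)$ with $R_K(m)>D\lceil1/\gamma\rceil$, and apply (a) with $\delta=\gamma/m$. ∎

**Lemma 5.5 (Leave one out).** *Suppose $G$ has no $(n,\gamma,\delta)$-pattern. In any list of columns, fewer than $n$ members are not controlled by the rest. Moreover, every finite nonempty set of columns contains a list of length $2n$ that controls at least half of the set.*

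*Proof.* An uncontrolled member has a row that exceeds $\gamma$ in absolute value there and is at most $\delta$ on all other members. Any $n$ such members give a pattern.

For the second claim, draw $2n+1$ columns independently and uniformly from the set. By symmetry, the first $2n$ fail to control the last with probability less than $1/2$. Some choice of the first $2n$ does at least this well. ∎

Next we bound the metric entropy of the kernel.

**Lemma 5.6.** *Let $\delta\le\gamma<1$, and suppose no matrix of $K$-rank $2$ has an $(n,\gamma,\delta)$-pattern. Then $U$ and $V$ have $3\gamma$-nets of size $\exp(O(n^2\log^2(3/\delta)))$.*

*Proof.* By symmetry it suffices to bound the size of a finite set $U_0\subseteq U$ with pairwise distances above $3\gamma$. Partition $[-1,1]$ into at most $3/\delta$ cells of length at most $\delta$.

Apply Lemma 5.5 to the rows of $(u,(v,v'))\mapsto K(u,v)-K(u,v')$. We get a list $S$ of $2n$ rows controlling a set $U_1\subseteq U_0$ with $|U_1|\ge|U_0|/2$. Classify each $v\in V$ by the cells containing $K(u,v)$ for $u\in S$. Let $V_0$ contain one representative of each class, so $|V_0|\le(3/\delta)^{2n}$.

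For $u\in U_1$, replacing $v$ by its representative changes $K(u,v)$ by at most $\gamma$, because $S$ controls $u$. Hence any two members of $U_1$ differ by more than $\gamma$ on some column of $V_0$.

Now apply Lemma 5.5 to the columns of $((u,u'),v)\mapsto K(u,v)-K(u',v)$. Repeatedly halving the uncontrolled part of $V_0$ gives a list $S'$ that controls all of $V_0$, with $|S'|\le2n(1+\log_2|V_0|)$. Any two members of $U_1$ must then differ by more than $\delta$ on some column of $S'$. Their vectors of cells on $S'$ are therefore distinct, and $|U_0|\le2(3/\delta)^{|S'|}$. ∎

We turn to the lookup models. An *equality matrix with $L$ labels* is obtained by giving each row and column one of $L$ labels or the symbol $\bot$. An entry is $1$ when its row and column have the same label other than $\bot$, and $0$ otherwise. Such a matrix arises from $I_{L+2}$ by selecting and repeating rows and columns.

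**Lemma 5.7.** *Every logit matrix of a lookup model is a combination of $k+2$ equality matrices with $m^k$ labels, with coefficients of magnitude at most $2\Lambda$. Any learner making at most $m^k/2$ queries has expected total variation error at least $0.09$ on some lookup model.*

*Proof.* Fix a cut $s$. Each column determines the position being predicted. Write
$$\mathcal L^{(s)}=-\Lambda B_0+2\Lambda\sum_{i=1}^kB_i+\Lambda B_{k+1},$$
with the following Boolean matrices.

- $B_0$ indicates that the position lies in the second block. It depends only on the column, so one label suffices.
- $B_i$ indicates that the position is some $(i,j)$ and that $x_i=j$. Label a row by the bits of $x_i$ it contains. If a column predicts position $(i,j)$ and its own bits of $x_i$ agree with $j$, label it by the remaining bits of $j$. Give other columns $\bot$.
- $B_{k+1}$ indicates that $hf=x\,e(x)$ for some $x$ with $F(x)=1$. It has at most $m^k$ ones. If $s\le k\ell$, the future contains $e(x)$, so each column has at most one $1$. If $s>k\ell$, the history contains $x$, so each row has at most one $1$. Use the nonzero rows as labels in the first case and the nonzero columns in the second.

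For the lower bound, draw $F$ uniformly. Each answer depends on at most one value of $F$, which we reveal. Given the transcript, at least $m^k/2$ values remain uniform.

The prefix $x\,e(x)$ has probability at least $m^{-k}(1-\frac1{10T})^T\ge0.9\,m^{-k}$, and this probability does not depend on $F$. The next token is $1$ with probability $1/2$ if $F(x)=0$, and with probability at least $0.9$ if $F(x)=1$. So for each bit $z$, the two possible probabilities of the prefix $x\,e(x)\,z$ differ by at least $0.36\,m^{-k}$. If $F(x)$ is unrevealed, the learner's expected error on this probability is at least $0.18\,m^{-k}$. Summing over both bits and the unrevealed keys, and halving, gives $0.09$. ∎

The last lemma bounds the number of states in Algorithm 2.

**Lemma 5.8.** *Suppose $K$ takes finitely many values and lacks the order property. Let $\mathbb M$ have exact $K$-rank $d$, with arbitrary coefficients. If $B$ histories of equal length have continuation laws at pairwise total variation distance above $\eta$, then $B\le(dTq/\eta)^{O(d)}$.*

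*Proof.* Let $b$ be a value of $K$. Suppose $\mathbf 1[K=b]$ contained every $H_n^{0,1}$. Color each pair $i<j$ by the value $K(u_i,v_j)\ne b$. Ramsey's theorem would then give every $H_n^{a,b}$ for some fixed $a\neq b$, which is excluded. By Fact 5.3, the logit matrix is thus a linear combination of $D=O(d)$ Boolean matrices, each having an online predictor with at most $k=O(1)$ mistakes. Take $k\ge1$.

Consider generating $m$ continuations of a history $h$, one after another. This consults at most $n=mTq$ entries of row $h$. An *advice string* names at most $k$ rounds for each predictor, so there are at most $(n+1)^{kD}$ advice strings.

Each advice string $e$ defines a distribution $Q_e$ on $m$-tuples of continuations, without reference to $h$. Run the predictors on the columns needed and flip their predictions in the named rounds. Treat the results as the true entries, both for feedback and for computing the logits from which the next token is drawn. A predictor may behave arbitrarily after inconsistent feedback.

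For every $h$ and every tuple $\mathbf f$, the advice that lists the actual mistakes gives $Q_e(\mathbf f)=P_h^{\otimes m}(\mathbf f)$. Hence
$$\sum_{\mathbf f}\max_hP_h^{\otimes m}(\mathbf f)\le(mTq+1)^{kD}.\tag{2}$$

Assume $B\ge2$ and take $m=\lceil2\eta^{-2}\ln(2B)\rceil$. For two of our histories, $\sum_f\sqrt{P_h(f)P_{h'}(f)}\le\sqrt{1-\eta^2}$. So under $P_h^{\otimes m}$, the likelihood of $h'$ is at least that of $h$ with probability at most $(1-\eta^2)^{m/2}\le1/(2B)$. Each $h$ is therefore the unique maximizer among the $B$ histories with probability at least $1/2$, and the left side of (2) is at least $B/2$. Thus
$$B\le2\bigl(4Tq\eta^{-2}\ln(2B)\bigr)^{kD}.$$
Using $\ln(2B)\le2kD(2B)^{1/(2kD)}$ gives $B\le8(8kDTq/\eta^2)^{2kD}$. ∎

### 5.3 Proof of main theorem: characterizing learnable kernels

**Theorem 5.9.** *For every kernel $K$, the following are equivalent.*

1. *$K$ is learnable.*
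2. *Definition 1.4 holds with independent samples from $\mathbb M$ in place of queries.*
3. *Equality is hard for $K$.*

*If (3) fails, then (1) fails even for binary models whose logit matrices are approximated entrywise.*

*Proof.* **(2) implies (1).** A sample can be drawn with $T$ queries.

**(1) implies (3).** Let $n$ be large with $R_K(n)<\infty$. Use the lookup models with $m=2$, $k=\lfloor\log_2(n-2)\rfloor$ and $T=3k+1$. By Lemma 5.7, their logit matrices are entrywise within $\eta=2\Lambda(k+2)/n$ of matrices of $2\Lambda$-bounded $K$-rank $(k+2)R_K(n)$.

At accuracy $\epsilon=1/20$, Definition 1.4 has $p\le(R_K(n)\,\mathrm{polylog}\,n)^C$. By Lemma 5.7, either $\eta>1/p$ or $p>2^{k-1}$. In both cases $p\ge n/\mathrm{polylog}\,n$. Hence $R_K(n)\ge n^{1/(2C)}$ for large $n$.

**(3) implies (2).** By splitting heads, assume $\alpha=1$.

*Parameters.* Put $\gamma=\epsilon/(20T^2)$, and take $n,\delta$ from Lemma 5.4(b) with $D=2d$. Then set
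$$N=\Bigl\lceil\frac{20T^3q^2n}\epsilon\Bigr\rceil,\qquad\eta=\frac{\epsilon\delta}{80T^3q(N+1)},\qquad\rho=\frac\eta{3d}.$$
Let $U',V',\Gamma$ be $\rho$-nets of $U,V,[-1,1]$. By Lemmas 5.4(b) and 5.6, applied afresh at scale $\rho/3$, they can be taken of size $\exp(\mathrm{poly}(1/\rho))$. Thus $1/\eta$ and $\log|\mathcal C|$ are at most $\mathrm{poly}(dTq/\epsilon)$, and $\mathcal C$ does not depend on $\mathbb M$.

Let $\mathbb M$ have $\eta$-approximate $K$-rank $d$. By Fact 5.2, Algorithm 1 succeeds with polynomially many samples provided some member of $\mathcal C$ is within $\epsilon/6$ of $\mathbb M$. We construct such a member at random.

*A random description.* Round the coefficients and embeddings of the approximating matrices to the nets. Each entry moves by at most $3d\rho=\eta$. We obtain matrices
$$A^{(s)}(h,(f,z))=K_s(\Phi_s(h),\Psi_s(f,z)),$$
with $\Phi_s$ taking values in $U'^d$ and $\Psi_s$ in $V'^d$, whose average error is at most $2\eta$.

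Draw $y^0,y^1,\dots,y^N\sim\mathbb M$ independently, and set
$$\mathbf u_0=\Phi_0(\emptyset),\qquad\mathbf v^j_{s,t,z}=\Psi_s(y^j_{s+1:t-1},z).$$
The indices $j\ge1$ form a description. We test its model $\hat{\mathbb M}$ on $y=y^0$.

*Two good events.* Let $\mathcal E_1$ be the event that
$$\bigl|A^{(s)}(y_{1:s},(y^j_{s+1:t-1},z))-\mathbb L(z\mid y_{1:s}\,y^j_{s+1:t-1})\bigr|\le\delta/2\tag{3}$$
for all $s<t$, all $z$ and all $j\ge1$, and also for $j=0$ when $s=0$. In each of these cases the history and future are independent. Markov's inequality and a union bound give
$$\Pr[\mathcal E_1^c]\le T^2(N+1)\frac{4q\eta}\delta=\frac\epsilon{20T}.$$

For $1\le s<T$, define
$$G_s\bigl((\mathbf u,\mathbf u'),(\mathbf v,\mathbf v')\bigr)=K_{s-1}(\mathbf u,\mathbf v)-K_s(\mathbf u',\mathbf v').$$
This matrix has $K$-rank $2d$, so it has no $(n,\gamma,\delta)$-pattern. For fixed $s<t$ and $z$, sample $j$ supplies its column $(\mathbf v^j_{s-1,t,z},\mathbf v^j_{s,t,z})$. Let $\mathcal E_2$ be the event that, for all $s,t,z$, the column of sample $0$ is controlled by the columns of the samples $j\ge1$ with $y^j_s=y_s$.

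Group the $N+1$ samples by their $s$-th token. By Lemma 5.5, each of the $q$ groups has fewer than $n$ members not controlled by the rest of the group. The samples are exchangeable, so
$$\Pr[\mathcal E_2^c]\le T^2q\cdot\frac{qn}{N+1}\le\frac\epsilon{20T}.$$

*A chain exists.* Assume both events and fix $t$. Take $\mathbf u_s=\Phi_s(y_{1:s})$. If $y^j_s=y_s$, then the strings $y_{1:s-1}\,y^j_{s:t-1}$ and $y_{1:s}\,y^j_{s+1:t-1}$ coincide. By (3), both terms in (1) are within $\delta/2$ of the same logit. So this is a chain for $y_{1:t-1}$.

*Every chain is accurate.* Let $(\mathbf u_s)$ be any chain for $y_{1:t-1}$. By (1) and $\mathcal E_2$,
$$\bigl|K_{s-1}(\mathbf u_{s-1},\mathbf v^0_{s-1,t,z})-K_s(\mathbf u_s,\mathbf v^0_{s,t,z})\bigr|\le\gamma\qquad(1\le s<t).$$
These differences telescope. The first term, $K_0(\mathbf u_0,\mathbf v^0_{0,t,z})$, is within $\delta/2\le\gamma$ of $\mathbb L(z\mid y_{1:t-1})$ by (3). The last term is the prediction of the chain, because $\mathbf v^j_{t-1,t,z}=\Psi_{t-1}(\emptyset,z)$ does not depend on $j$. Hence
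$$|\hat{\mathbb L}(z\mid y_{1:t-1})-\mathbb L(z\mid y_{1:t-1})|\le T\gamma .$$

Fact 5.1 now gives $\mathbb E\,D_{\sf TV}(\mathbb M,\hat{\mathbb M})\le T\bigl(T\gamma+\frac\epsilon{10T}\bigr)=\frac{3\epsilon}{20}<\frac\epsilon6$. Some description attains this bound. ∎

### 5.4 Stronger lower bounds and the trichotomy

**Theorem 5.10.** *Suppose $K$ is not compact, $d\ge6$ and $T\ge2d$. Learning binary models that have $O(\log T)$-bounded $K$-rank $d$ in the limit, to expected error $1/20$, requires more than*
$$\tfrac12\bigl(T/(2d)\bigr)^{\lfloor d/2\rfloor-2}$$
*queries. In particular, every learnable kernel is a uniform limit of finite-rank functions.*

*Proof.* For some $\gamma\in(0,1)$, the set $U$ has no finite $3\gamma$-net. By Lemma 5.6, matrices of $K$-rank $2$ contain $(n,\gamma,\delta)$-patterns for all $n$ and all $\delta\le\gamma$. By Lemma 5.4(a), every identity matrix is a limit of matrices of $(1/\gamma)$-bounded $K$-rank $2$. So lookup models have $(2\Lambda/\gamma)$-bounded $K$-rank $2k+4$ in the limit.

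Take $k=\lfloor d/2\rfloor-2$, and let $m$ be the largest power of two not exceeding $T/d$. Then $m>T/(2d)$ and $k(\ell+m)+1\le2km+1\le T$. Apply Lemma 5.7. ∎

**Theorem 5.11.** *For all $a\ne b$ there is $\kappa>0$ such that, for large $T$ and a suitable $r$, the monotone models satisfy the following.*

1. *Each logit matrix arises from some $H_n^{a,b}$ by selecting and repeating rows and columns.*
2. *Every learner making at most $2^{\kappa T}$ queries has expected total variation error at least $1-2^{-\kappa T}$ on one of them.*

*Thus, if $K$ has the order property, this lower bound holds for models of $K$-rank $1$ in the limit.*

*Proof.* (1) It suffices to order the rows so that each column reads $a,\dots,a,b,\dots,b$. At a cut $s\ge r$, order histories by their current state. A fixed future applies the same increasing maps to all states, so this order works.

At a cut $s<r$, use lexicographic order. Let $h<h'$ and fix a future $f$. If $|hf|<r$, both logits are $a$. Otherwise $hf=xw$ and $h'f=x'w$ with $x<x'$. Then $\theta_x<\theta_{x'}$, and reading $w$ preserves this inequality.

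(2) Put $n=T-r$. Let $P_\theta$ be the law of $n$ tokens generated from state $\theta$, and let $\bar P=\bar W^{\otimes n}$. Since $W_0\ne W_1$,
$$\beta:=\max_{i\in\{0,1\}}\sum_{y\in\{0,1\}}\sqrt{W_i(y)\bar W(y)}<1 .$$
We claim that
$$\sum_w\sqrt{P_\theta(w)\bar P(w)}\le\beta^n,\qquad\int_0^1P_\theta(w)\,d\theta=\bar P(w).\tag{4}$$
Both follow by induction on $n$ from $P_\theta(yw)=W_{\iota(\theta)}(y)P_{g_y(\theta)}(w)$. For the second, use $W_{\iota(\theta)}(y)=\bar W(y)g_y'(\theta)$, valid for $\theta\neq1/2$, and change variables.

Draw the points $\theta_x\in J_x$ independently and uniformly. Each answer depends on at most one of them, which we reveal. Condition on the transcript of $Q$ queries and the output $\hat{\mathbb M}$. The unrevealed points remain uniform. We bound
$$1-D_{\sf TV}(\mathbb M,\hat{\mathbb M})=\sum_{x,w}\min\{\mu(x)P_{\theta_x}(w),\hat{\mathbb M}(xw)\}.$$
Let $\omega=\min_yW_0(y)$, so that $\omega^r\le\mu(x)\le(1-\omega)^r$. Revealed keys contribute at most $Q(1-\omega)^r$.

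For an unrevealed key, put $Z=P_{\theta_x}(w)/\bar P(w)$. Considering the cases $Z\le\beta^{-n}$ and $Z>\beta^{-n}$ shows that the minimum is at most
$$\beta^{-n/2}\mu(x)\sqrt{P_{\theta_x}(w)\bar P(w)}+\beta^nZ\,\hat{\mathbb M}(xw).$$
By (4), the first terms sum to at most $\beta^{n/2}$, and $\mathbb EZ\le1/\mu(x)\le\omega^{-r}$. Therefore
$$\mathbb E[1-D_{\sf TV}(\mathbb M,\hat{\mathbb M})]\le Q(1-\omega)^r+\beta^{n/2}+\beta^n\omega^{-r}.$$
Take $r=\lfloor\zeta T\rfloor$, with $\zeta>0$ small enough that $\omega^{-r}\le\beta^{-n/2}$. The claim follows for small enough $\kappa$. ∎

**Theorem 5.12.** *Let $K$ take finitely many values, and consider models of exact $\alpha$-bounded $K$-rank $d$. Exactly one of the following holds.*

1. *$K$ has finite rank. Expected error $\epsilon$ is achievable in time $\mathrm{poly}(d,T,q,1/\epsilon,\log(2\alpha))$.*
2. *$K$ has infinite rank and lacks the order property. Then $(dTq/\epsilon)^{O(d)}$ queries and real-number operations suffice, and the lower bound of Theorem 5.10 holds.*
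3. *$K$ has the order property. The lower bound of Theorem 5.11 holds with $d=\alpha=1$.*

*Proof.* The order property forces infinite rank, so the cases are exclusive. On a fixed finite index set there are only finitely many matrices $K(\phi(x),\psi(y))$. Matrices of $\alpha$-bounded $K$-rank $d$ therefore form a closed set, and rank in the limit is exact rank. This gives case 3.

In case 1, the model has ordinary logit rank $O(d)$, with factors of norm $\mathrm{poly}(d,\alpha)$. The main theorem of [GLS25b] learns such models in the stated time.

In case 2, $K$ has infinitely many distinct rows. They are separated by the least gap between values of $K$, so $K$ is not compact and Theorem 5.10 applies.

For the upper bound, run Algorithm 2 with $\eta=\epsilon/(6T)$, aborting if some $|\mathcal H_s|$ exceeds the bound of Lemma 5.8. To estimate distances, use
$$D_{\sf TV}(P,P')=\mathbb E_{f\sim P}\,(1-P'(f)/P(f))_+ .$$
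Drawing and evaluating one term costs $O(T)$ queries. By Hoeffding's inequality, we can make all estimates $\eta$-accurate with probability $1-\epsilon/2$ within the stated budget.

On that event, members of $\mathcal H_s$ have continuation laws at pairwise distance above $\eta$, so the algorithm does not abort. Also $P_{hy}$ is within $3\eta$ of $P_{\mathrm{next}(h,y)}$. By backward induction, the automaton started at $h\in\mathcal H_s$ generates a law within $3\eta(T-1-s)$ of $P_h$. Its error from the initial state is at most $\epsilon/2$. ∎

The two bounds in case 2 are both $T^{\Theta(d)}$ for $6\le d\le\sqrt T$, at fixed alphabet and accuracy. In case 3, querying every prefix gives the matching bound $2^{O(T)}$.

### 5.5 Implication: the decay rate does not decide learnability

We first apply the criterion to two simple examples.

**Lipschitz kernels are learnable.** Let $K$ be $1$-Lipschitz in $u\in[0,1]$, with $V$ arbitrary. Suppose $d=R_K(n)<\infty$ and $n\ge16$. Rounding each $\phi_i$ to a grid of $\lceil d\sqrt n\rceil$ points gives a matrix $A$ of rank at most $2d^2\sqrt n$ within $2/\sqrt n$ of $I_n$. As in [Alo09],
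$$\operatorname{rank}A\ge(\operatorname{tr}A)^2/\|A\|_F^2\ge n/28 .$$
So $R_K(n)\ge n^{1/4}/8$. Other Lipschitz constants change only the constant factor.

**Compactness is not sufficient.** On the positive integers, let $K(u,v)=\mathbf 1[u=v]/j$, where $j$ is the number of binary digits of $u$. This kernel is compact, but $R_K(2^{j-1})\le j$.

One might still hope for a criterion in terms of the average error of rank-$r$ approximations, the quantity measured in [GLS25b]. There is no cutoff of this kind.

**Proposition 5.13.**

*(a) Every finite matrix $(\mathbf 1[u_i\ge v_j])$ has a rank-$r$ approximation with average error at most $1/r$, under any product distribution.*

*(b) For every $c>0$ there is a learnable kernel with the following property. For all large $r$, there is a product distribution under which every rank-$r$ approximation of the kernel has average error $\Omega(r^{-c})$.*

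*Proof.* (a) Sort the rows of positive mass, and let $p_i$ be the mass preceding row $i$. Group rows by $\lfloor rp_i\rfloor$, and replace each by the last row of its group. In any column, only the non-last rows of one group change. Their mass is below $1/r$.

(b) On the positive integers, let $K(u,v)=\xi_{uv}(uv)^{-c/2}$, with independent uniform signs $\xi_{uv}$. We show that both properties hold almost surely.

*Slow decay.* By Warren's theorem, $w\times w$ matrices of rank at most $r\le w/2$ with no zero entry have at most $(O(w/r))^{2wr}$ sign patterns [War68, AFR85]. For $w=Cr$ with $C$ large, this is at most $e^{w^2/36}$. A fixed pattern agrees with $\xi$ on two thirds of $[w]^2$ with probability at most $e^{-w^2/18}$. Zero entries can be removed by an arbitrarily small perturbation of the factors. By Borel–Cantelli, for all large $r$, every rank-$r$ matrix has average error at least $w^{-c}/3$ on $[w]^2$.

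*Equality is hard.* Let $n$ be large and $d=\lfloor n^{0.01}\rfloor$. If $R_K(n^9)\le d$, some matrix of $K$-rank $d$ is within $n^{-9}$ of $I_n$. Cap its embeddings at $\lceil n^{20/c}\rceil$ and round its coefficients to multiples of $n^{-10}$. The result $G$ is within $2n^{-9}$ of $I_n$.

There are $\exp(O(n^{1.01}\log n))$ such choices of $(\lambda,\phi,\psi)$. We show that each succeeds with probability at most $2^{-n^{1.09}}$. Borel–Cantelli and the monotonicity of $R_K$ then show that equality is hard, and Theorem 5.9 applies.

Fix a choice. Call $u$ *heavy* if more than $n^{0.4}$ rows $x$ have $u\in\{\phi_1(x),\dots,\phi_d(x)\}$, and *light* otherwise. Classify the values $v$ in the same way. Each side has at most $dn^{0.6}$ heavy values. Write $G=G_{\rm h}+G_{\rm l}$, where $G_{\rm l}$ collects the terms in which both values are light. Then $\operatorname{rank}G_{\rm h}\le2d^2n^{0.6}$.

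Each entry of $G_{\rm l}$ is a linear form in at most $d$ signs, and each of these signs occurs in at most $n^{0.8}$ entries. Let $S(x,y)$ be the variance of $G_{\rm l}(x,y)$. Each pair of heads contributes a rank-one matrix to $S$, so $\operatorname{rank}S\le d^2$.

*Case 1: more than $n^{1.9}$ entries have $S\ge n^{-8}$.* In each such entry, choose a *pivot* sign from $G_{\rm l}$ whose coefficient has magnitude at least $n^{-4}/\sqrt d>2n^{-9}$. Repeatedly select an entry and discard all entries whose pivot occurs in it. This selects at least $n^{1.9}/(dn^{0.8})\ge n^{1.09}$ entries, and no pivot occurs in an earlier selected entry. Reveal the signs entry by entry, with the pivot last. Each selected entry of $G$ is within $2n^{-9}$ of its target with conditional probability at most $1/2$, as required.

*Case 2: at most $n^{1.9}$ entries have $S\ge n^{-8}$.* Suppose that at least $n/4$ entries with $S\ge n^{-3}$ lie in distinct rows and columns. Choose $d^2+1$ of them at random, and consider the submatrix of $S$ that has them as its diagonal. It has $O(n^{-0.06})$ off-diagonal entries of size at least $n^{-8}$ in expectation. So some choice is strictly diagonally dominant, contradicting $\operatorname{rank}S\le d^2$.

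A maximal matching of entries with $S\ge n^{-3}$ therefore has size below $n/4$. Deleting all its row and column indices leaves a principal submatrix of size above $n/2$ on which $|G_{\rm l}|\le\sqrt{dS}\le n^{-1.4}$. If $G$ were within $2n^{-9}$ of $I_n$, then $G_{\rm h}$ would be strictly diagonally dominant there. This contradicts its rank bound, so the choice never succeeds. ∎

## 6 Conclusions and Future Directions

Among notions of rank built from a bounded kernel, the polynomial query guarantee of [GLS25b] extends exactly to those for which equality is hard. This allows nonlinear Lipschitz readouts of scalar features. It excludes exact matches, thresholds and attention weights with unbounded scores. Any guarantee that covers these must assume more than the form of each logit matrix separately, for example by restricting how the embeddings are computed.

**Running time.** Algorithm 1 searches an exponentially large family. Learning from samples alone is at least as hard as noisy parity already for the kernel $uv$ [GLS25a], so an efficient version should be expected to use queries.

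**Problem 6.1.** For which learnable kernels is there a polynomial-time learner with logit queries?

**Features of higher dimension.** The rank argument for Lipschitz kernels in Section 5.5 fails for features in two or more dimensions. By Theorem 5.9, their learnability is a question about matrices alone.

**Problem 6.2.** For each fixed $k$, is equality hard for every Lipschitz kernel on $[0,1]^k\times[0,1]^k$?

## References

[AFR85] N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. FOCS 1985.

[AK95] D. Angluin, M. Kharitonov. When won't membership queries help? *JCSS*, 1995.

[ALMM19] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.

[Alo09] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.

[Ang87] D. Angluin. Learning regular sets from queries and counterexamples. *Inform. Comput.*, 1987.

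[BBBKV00] A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, S. Varricchio. Learning functions represented as multiplicity automata. *JACM*, 2000.

[BPS09] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT 2009.

[CR14] C. Canonne, R. Rubinfeld. Testing probability distributions underlying aggregated data. ICALP 2014.

[CT04] A. Clark, F. Thollard. PAC-learnability of probabilistic deterministic finite state automata. *JMLR*, 2004.

[DJ23] L. Daviaud, M. Johnson. Feasability of learning weighted automata on a semiring. arXiv:2309.07806.

[DL01] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[GKM12] P. Gopalan, A. Klivans, R. Meka. Learning functions of halfspaces using prefix covers. COLT 2012.

[GLS25a] N. Golowich, A. Liu, A. Shetty. Sequences of logits reveal the low rank structure of language models. arXiv:2510.24966.

[GLS25b] N. Golowich, A. Liu, A. Shetty. Provably learning from modern language models via low logit rank. arXiv:2512.09892.

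[Han16] S. Hanneke. Refined error bounds for several learning algorithms. *JMLR*, 2016.

[HHH23] L. Hambardzumyan, H. Hatami, P. Hatami. Dimension-free bounds and structural results in communication complexity. *Israel J. Math.*, 2023.

[Hor63] M. Horstein. Sequential transmission using noiseless feedback. *IEEE Trans. Inform. Theory*, 1963.

[HY15] S. Hanneke, L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

[LKFS22] G. Li, P. Kamath, D. Foster, N. Srebro. Understanding the eluder dimension. NeurIPS 2022.

[LM25] A. Liu, A. Moitra. Model stealing for any low-rank language model. STOC 2025.

[MKKZ23] G. Mahajan, S. Kakade, A. Krishnamurthy, C. Zhang. Learning hidden Markov models using conditional samples. COLT 2023.

[PTXZ26] E. Price, K. Tian, Z. Xun, Y. Zhu. Total variation distance estimation in autoregressive models. arXiv:2607.19510.

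[SF11] O. Shayevitz, M. Feder. Optimal feedback communication via posterior matching. *IEEE Trans. Inform. Theory*, 2011.

[War68] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

[Yat85] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.
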